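\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bU}{\mathbf{U}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{Instrumental Variable Identification of Restricted Mean Survival Time from Short Follow-up for Nonlinear Effects of a Mismeasured, Confounded Exposure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An instrumental variable removes both unmeasured confounding and measurement error from the slope of a linear accelerated failure time (AFT) model. Zhuang et al.\ (2025) estimated that slope from censored data and proposed restricted mean survival time (RMST) as the target for heavily censored cohorts. This paper studies when the RMST at a given dose can be recovered from one exposure measurement, with an unknown error distribution and arbitrarily short follow-up. We assume independent censoring, classical measurement error, and an additive first stage whose fitted value has full support and whose residual has a finite moment generating function. With a nonzero linear effect and nonzero error, RMST is not identified, even without censoring. Linearity is almost the only obstacle. Among continuous dose--response curves with affine or bounded tails, every curve that is neither affine nor periodic is identified up to its intercept, together with the error distribution and all counterfactual survival probabilities within follow-up. The baseline distribution need only allow arbitrarily early failures, and its dependence on the first-stage error is unrestricted. The AFT model can also be replaced by a separability condition at time zero, with a bounded, nonperiodic exposure effect and later hazards left unspecified. Under a quantitative version of that condition, with sub-Gaussian tails and smoothness bounds, an estimator based on synthetic variables attains the minimax rate $(\log n)^{-s/2}$ for an RMST curve with $s$ derivatives. This rate cannot be improved even with known normal error, no confounding and no censoring.
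\end{abstract}

\textbf{keywords}: instrumental variable (IV) analysis, restricted mean survival time, measurement error, heavy censoring, synthetic variables, minimax rate.

\section{Introduction}

Exposures such as blood pressure are both confounded and measured with error. In a linear model, an instrumental variable (IV) deals with the two problems at once, because both are absorbed into one residual. \citet{li2015} used this fact for censored outcomes in a parametric model. \citet{zhuang2025} removed the distributional assumptions by combining two-stage least squares with the synthetic variables of \citet{leurgans1987}. Their estimator for the accelerated failure time (AFT) model needs follow-up that covers the whole range of the event time, whereas 89\% of their UK Biobank cohort is censored. They close by proposing IV methods for restricted mean survival time (RMST) as a remedy for heavy censoring.

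Other IV methods for survival data estimate regression coefficients \citep{tchetgen2015,beyhum2021,bu2025,bu2026} or model restricted means through pseudo-observations \citep{kjaersgaard2016}. They do not separate measurement error from confounding. For the survival distribution at a given dose the separation matters, since confounders contribute to a subject's lifetime and measurement error does not. \citet{ekz2024} made this point for probit and Tobit models with a linear index, where they showed that partial effects can only be bounded.

A second literature treats nonlinear models with mismeasured regressors. When the true exposure is unconfounded, an instrument can replace knowledge of the error distribution \citep{schennach2007,hu2008}. Results that also allow confounding use a known error distribution \citep{adusumilli2018} or repeated measurements \citep{song2015}, or identify ratios of effects \citep{hu2016}. These papers work with fully observed outcomes. Truncating a lifetime at the end of follow-up is not a harmless change, because effects that are additive for the log lifetime are not additive for its truncation.

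This paper shows that RMST can be identified with both sources of bias present, without replicates or a known error distribution, and however short the follow-up. We keep the independent censoring, classical error and additive first stage of \citet{zhuang2025}. We require that the first-stage fitted value have full support and that its residual have a finite moment generating function. The results are as follows.
\begin{enumerate}
\item In the linear AFT model with nonzero slope and nonzero error, the RMST curve is not identified at any horizon (Proposition~\ref{prop:linear}). This is a distribution-free form of the observation of \citet{ekz2024}.
\item Let the dose--response curve be continuous, with each tail affine or bounded, and let failures be possible arbitrarily early. Unless the curve is affine or periodic, any follow-up window identifies its shape, the error distribution and the counterfactual survival probabilities in that window (Theorem~\ref{thm:aft}). No smoothness of the baseline distribution, completeness condition or nonvanishing characteristic function is assumed.
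\item The AFT structure may be dropped if exposure and confounder act separably on the risk at time zero, through a bounded, nonperiodic function of the exposure (Theorem~\ref{thm:onset}). This covers Cox and additive hazards models with such effects, and it leaves later hazards unspecified.
\item Over a sub-Gaussian smoothness class that satisfies a quantitative form of this condition, the minimax rate for the RMST curve is $(\log n)^{-s/2}$ (Theorem~\ref{thm:rate}). This is the rate found by \citet{fan1993} for regression with known normal error, no confounding and no censoring.
\end{enumerate}

Several ideas are borrowed. Averaging over an instrument with full support is the control function method \citep{imbens2009}. The final uniqueness step is a variant of the arguments of \citet{kotlarski1967} and \citet{schennach2007}. Light tails have been used to weaken conditions on characteristic functions by \citet{evdokimov2012} and \citet{gassiat2022}. Nonlinearity as a source of identification appears in \citet{schennach2013}, and limits at time zero in \citet{elbers1982} and \citet{heckman1989}. The main new step removes the confounder from a convolution equation that is observed only on a half-line. It uses a singularity of a Laplace transform that is unaffected by censoring and by exponential reweighting of the first-stage residual.

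Section~\ref{sec:method} gives the model, the identification theorems and the estimator. Section~\ref{sec:range} examines instruments with a limited range, and Section~\ref{sec:disc} discusses limitations. The remaining proofs are in the appendices.

\section{Method}\label{sec:method}

\subsection{Notation and preliminaries}

\subsubsection{Structural Formulation and Assumptions}

Let $W$ be the true exposure, $X$ its measurement and $\bZ$ the instruments. Let $T(w)\in(0,\infty)$ be the event time under dose $w$, taken to be continuous in $w$, and put $Y(w)=\log T(w)$. The structural equations are
\begin{equation}\label{eq:model}
W=\mu+V,\qquad X=W+\xi,\qquad T=T(W),
\end{equation}
where $\mu=\mu(\bZ)$. Unmeasured confounding is the dependence between $V$ and $T(\cdot)$. Write $R=X-\mu=V+\xi$ for the first-stage residual. We assume the following.
\begin{itemize}
\item[(A1)] $\bZ$, the pair $(V,T(\cdot))$ and $\xi$ are mutually independent, and $\E V=\E\xi=0$.
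\item[(A2)] The support of $\mu$ is $\R$.
\item[(A3)] $\E e^{uR}<\infty$ for every real $u$.
\end{itemize}
The model of \citet{zhuang2025} is the case $V=\boldsymbol\alpha_3^\top\bU+\tilde\epsilon_1$, $\xi=\tilde\epsilon_3$ and $Y(w)=\beta_0+\beta_1w+\boldsymbol\beta_3^\top\bU+\tilde\epsilon_2$, where $\bU$ is the unobserved confounder. Since $\mu=\E(X\mid\bZ)$, conditions (A2) and (A3) concern observed variables only. Both hold in the simulation designs of that paper. We suppress observed confounders; the identification results apply within their levels when the assumptions hold conditionally.

Let $K$ be the distribution of $\xi$ and $M(u)=\E e^{u\xi}$. By independence and (A3), the moment generating functions of $\xi$ and $V$ are entire. Define $K_u(dy)=e^{uy}K(dy)$, so that $(K_u*f)(x)=\E\{e^{u\xi}f(x-\xi)\}$. The target is the RMST curve at a horizon $t_0>0$,
\[
\theta(w)=\E\min\{T(w),t_0\}.
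\]

\subsubsection{The Classical Control Function Method}

If $\xi=0$, then $R=V$, and conditioning on $R$ removes the confounding. Under (A2),
\begin{equation}\label{eq:cf}
\theta(w)=\int \E\{\min(T,t_0)\mid \mu=w-r,\ R=r\}\,P(R\in dr).
\end{equation}
Thus (A2) is the usual support condition for a perfectly measured exposure with an unbounded first-stage error \citep{imbens2009}.

\subsection{Restricted Mean Survival Time from Right-Censored Data}

We observe independent copies of $(\tilde T,\delta,X,\bZ)$, where $\tilde T=\min(T,T^c)$ and $\delta=\I(T\le T^c)$. The censoring time $T^c$ is independent of all other variables and has a continuous distribution function $G$. The only requirement on follow-up is $P(\tilde T>t_0)>0$. Then $G$ is identified on $[0,t_0]$, and
\[
I^*(t)=\frac{\I(\tilde T>t)}{1-G(t)}\quad\text{satisfies}\quad \E\{I^*(t)\mid\bZ,X\}=P(T>t\mid\bZ,X),\qquad t\le t_0 .
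\]
The integral $\int_0^{t_0}I^*(t)\,dt$ is Leurgans' synthetic variable for $\min(T,t_0)$.

Call two models \emph{equivalent} if they give the same distribution of $(\bZ,X)$ and the same $P(T>t\mid\bZ,X)$ for $t\le t_0$. A quantity is \emph{identified} in a class if every member equivalent to the true model gives it the true value. A bar marks the components of a second model. Put $\tau=\log t_0$, and define finite measures on the log time axis by
\[
Q_{u,x}(A)=\E\big[e^{u(V+\xi)}\,\I\{Y(x-\xi)\in A\}\big],\qquad u,x\in\R .
\]

\begin{lemma}\label{lem:Q}
Under (A1)--(A3), equivalent models satisfy $Q_{u,x}=\bar Q_{u,x}$ on $(-\infty,\tau)$ for all $u,x$. If also $K=\bar K$, they give the same $P\{T(w)>t\}$ for all $w$ and all $t<t_0$, and hence the same $\theta$.
\end{lemma}

\subsubsection{Failure of the Linear Model}

A naive method would insert the synthetic variable and the observed residual into \eqref{eq:cf}. It estimates the blurred curve $\E\theta(w-\xi)$. Indeed, the substitution
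\begin{equation}\label{eq:absorb}
\bar V=V+\xi,\qquad \bar\xi=0,\qquad \bar T(w)=T(w-\xi)
\end{equation}
leaves the data unchanged and turns the measurement error into a confounder. Some restriction on $T(\cdot)$ is therefore needed. Consider the AFT model
\begin{equation}\label{eq:aft}
Y(w)=g(w)+\epsilon,\qquad g\in\mathcal G,
\end{equation}
with arbitrary dependence between $V$ and $\epsilon$. Here $\mathcal G$ consists of the continuous functions that, for some $a>0$, are either affine or bounded on each of $(-\infty,-a]$ and $[a,\infty)$. It contains straight lines, linear and natural cubic splines with finitely many unknown knots, and all bounded continuous curves.

\begin{proposition}\label{prop:linear}
Assume (A1) and \eqref{eq:aft}. The following hold for every $t_0$, even without censoring.

(a) If $g$ is affine with nonzero slope and $\xi$ is nondegenerate, another linear AFT model gives the same data and a different value of $\theta(w)-\theta(w')$ for some $w,w'$.

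(b) If $g$ is periodic and nonconstant and $\epsilon$ is unbounded below, there is a bounded error distribution for which $\theta$ is not identified.
\end{proposition}

Lemma~\ref{lem:Q} and Proposition~\ref{prop:linear} are proved in Appendix~\ref{app:A}.

\subsubsection{Identification in the Nonlinear AFT Model}

Under \eqref{eq:aft}, $Q_{u,x}$ is the convolution of a measure that depends on $(V,\epsilon)$ with one that depends on $(g,K)$. Its Fourier transform is unavailable, because it is observed only on a half-line. The next lemma shows what can still be extracted. For a measure $\nu$, write $\mathcal L\nu(\kappa)=\int e^{-\kappa y}\nu(dy)$.

\begin{lemma}\label{lem:half}
Let $F$ be a finite positive measure whose support is unbounded below, and let $\kappa_0=\sup\{\kappa\ge0:\mathcal LF(\kappa)<\infty\}$. Let $\nu$ be a finite signed measure with compact support such that $F*\nu$ vanishes on a left half-line. If $0<\kappa_0<\infty$, then $\mathcal L\nu(\kappa_0)=0$. Otherwise $\nu=0$.
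\end{lemma}

In the first case only one equation is guaranteed for each $\nu$. This is enough, because (A3) ensures that the same $\kappa_0$ serves for every weight $e^{uV}$. The resulting family of equations is solved by the following lemma.

\begin{lemma}\label{lem:kot}
Let $K\ne\bar K$ be mean-zero distributions with everywhere finite moment generating functions. There is an $L>0$, depending only on $K$ and $\bar K$, with the following property. If $f$ and $\bar f$ are real, bounded and continuous, $\bar f\not\equiv0$, and
\begin{equation}\label{eq:cross}
(K_u*f)(x)\,(\bar K_u*\bar f)(x')=(K_u*f)(x')\,(\bar K_u*\bar f)(x)\qquad\text{for all }u,x,x'\in\R,
\end{equation}
then $f(w+L)=f(w)$ for all $w$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:B}. They imply that Proposition~\ref{prop:linear} lists the only shapes of a nonconstant $g$ for which identification can fail.

\begin{theorem}\label{thm:aft}
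Assume (A1)--(A3) and \eqref{eq:aft}, with $P(\epsilon<y)>0$ for every $y$. Suppose that $g$ is neither affine nor periodic. Then, for every $t_0>0$, the following are identified among all models satisfying (A1) and \eqref{eq:aft}:
\begin{enumerate}
\item[(i)] the measurement error distribution $K$;
\item[(ii)] the curve $g$, up to an additive constant;
\item[(iii)] $P\{T(w)>t\}$ for all $w\in\R$ and $t<t_0$, and hence the RMST curve $\theta$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:C}. The condition on $\epsilon$ holds for lognormal, Weibull, log-logistic and gamma lifetimes and their mixtures, and also for many distributions without a density. The theorem involves no extrapolation in time. The proportion of subjects who fail before $t_0$ may be arbitrarily small.

\subsubsection{Identification without a Model after Time Zero}

RMST is often chosen because it does not depend on a regression model. We next restrict only the onset of risk. Let $p(t\mid w,v)=P\{T(w)\le t\mid V=v\}$.
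\begin{itemize}
\item[(A4)] There is a positive function $\Lambda$ such that, for all $w$ and $v$,
\[
\frac{p(t\mid w,v)}{\Lambda(t)}\longrightarrow a_0(v)+a_1(v)h(w)\qquad\text{as }t\downarrow0 .
\]
Here $a_0,a_1\ge0$, $\E a_1(V)>0$, and $h$ is positive, bounded and continuous. For small $t$, the ratio is bounded by a function $a^*(v)$ with $\E a^*(V)^2<\infty$.
\end{itemize}
All of $\Lambda,a_0,a_1,h$ are unknown. Subject to the domination condition, (A4) holds for the Cox model $\lambda_0(t)h(w)A(\bU)$ and for the additive hazards model $h(t,w)+A(t,\bU)$ with terms continuous at $t=0$. It allows any interaction between dose and confounder at later times.

\begin{theorem}\label{thm:onset}
Assume (A1)--(A4), and suppose that $h$ is not periodic (in particular, not constant). Then, for every $t_0>0$, the quantities in (i) and (iii) of Theorem~\ref{thm:aft} are identified among all models satisfying (A1) and (A4).
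\end{theorem}

The proof is in Appendix~\ref{app:C}. Informally, take $a_0=0$ and reweight the instrument to a flat density. Among the earliest failures, $W$ and $V$ are then independent. Hence $X=W+\xi$ and $R=V+\xi$ act as two replicate measurements of $\xi$ itself. Neither theorem contains the other. For instance, an unconfounded lognormal AFT model with nonconstant $g$ violates (A4).

\subsubsection{Estimator and Asymptotic Property}

For estimation we use a quantitative form of Theorem~\ref{thm:onset}. Fix an integer $s\ge1$ and a large constant $B$, with $1/B\le t_0$. Let $\mathcal M$ be the class of models satisfying (A1) and the following.
\begin{itemize}
\item[(C1)] Each of $\E e^{\mu^2/B}$, $\E e^{V^2/B}$ and $\E e^{\xi^2/B}$ is at most 2. The variable $\mu$ has a $B$-Lipschitz density $\pi$ with $\pi(z)\ge e^{-B(1+z^2)}$.
\item[(C2)] For $t\le t_0$, $p(t\mid w,v)$ is continuous in $t$ and $B$-Lipschitz in $w$. Also $\|\theta^{(s)}\|_\infty\le B$.
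\item[(C3)] For $0<t\le1/B$, we have $\Lambda(t)\ge t^B$ and
\[
|p(t\mid w,v)/\Lambda(t)-a_0(v)-a_1(v)h(w)|\le Bt^{1/B}.
\]
Here $0\le a_0\le B$, and $a_1$ and $h$ take values in $[1/B,B]$. The function $h$ is $B$-Lipschitz, is constant on each of $(-\infty,-B]$ and $[B,\infty)$, and has $\max h-\min h\ge1/B$.
\end{itemize}
The error may be normal, uniform, discrete or absent. For large $B$, conditions (C2) and (C3) hold in a Weibull AFT model with a bounded confounder and a smooth nonconstant curve that is flat in both tails.

Let $\mathrm{BL}$ be the set of 1-Lipschitz functions from $\R^2$ to $[-1,1]$. For a model $m$, put $P^m_t\varphi=\E_m\{\varphi(\mu,R)\I(T>t)\}$. The estimator has three steps.
\begin{enumerate}
\item Regress $X_i$ on $(1,\bZ_i)$ by least squares, giving fitted values $\hat\mu_i$ and residuals $\hat R_i$.
\item With the Kaplan--Meier estimator $\hat G$, form the synthetic averages
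\[
\hat P_t\varphi=\frac1n\sum_{i=1}^n\varphi(\hat\mu_i,\hat R_i)\frac{\I(\tilde T_i>t)}{1-\hat G(t)},\qquad\text{with }0/0=0.
\]
\item Choose $\hat m\in\mathcal M$ to minimize $\sup_{0\le t\le t_0}\sup_{\varphi\in\mathrm{BL}}|\hat P_t\varphi-P^m_t\varphi|$ to within $1/n$. Let $\hat\theta$ be the RMST curve of $\hat m$.
\end{enumerate}

\begin{theorem}\label{thm:rate}
Let $\mathcal P$ be the set of sampling distributions whose model lies in $\mathcal M$, with $\mu$ affine in an instrument of fixed dimension and $P(\tilde T>t_0)\ge1/B$.

(a) For some $C<\infty$,
\[
\sup_{P\in\mathcal P}P\Big\{\sup_{|w|\le B}|\hat\theta(w)-\theta(w)|>C(\log n)^{-s/2}\Big\}\longrightarrow0 .
\]

(b) For each fixed normal density $k$ there is a $c>0$ such that
\[
\sup_{P\in\mathcal P}P\Big\{\Big|\int k(w)\{\hat\theta(w)-\theta(w)\}\,dw\Big|>n^{-c}\Big\}\longrightarrow0 .
\]

(c) If $B$ is large enough, there is a $c>0$ such that every sequence of estimators $\theta_n$ satisfies
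\[
\liminf_{n\to\infty}\ \sup_{P\in\mathcal P}P\{|\theta_n-\theta(0)|>c(\log n)^{-s/2}\}\ge1/2 .
\]
This remains true on the subclass with standard normal error, no confounding and no censoring.
\end{theorem}

The proof is in Appendix~\ref{app:D}. Part (b) concerns the RMST of a population whose dose is drawn from a normal distribution. That quantity is estimable at a polynomial rate.

\section{Instruments with a Limited Range}\label{sec:range}

Condition (A2) can be weakened if the exposure has an independent normal component, as when $\tilde\epsilon_1$ is normal in the model of \citet{zhuang2025}.

\begin{proposition}
Consider only models in which $V=V_0+V_1$, where $V_1$ is nondegenerate normal and independent of $(V_0,T(\cdot),\xi,\bZ)$. In this class, Theorems~\ref{thm:aft} and~\ref{thm:onset} hold with (A2) replaced by the condition that the support of $\mu$ has a finite accumulation point.
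\end{proposition}

\begin{proof}
For bounded $\varphi$, the map $z\mapsto\E\varphi\{z+V+\xi,\,Y(z+V)\}$ is the convolution of a bounded function with a normal density, so it is entire. If $\varphi(x,y)=0$ for $y\ge\tau$, the maps of two equivalent models agree on the support of $\mu$, hence for all $z$. This agreement is the only consequence of (A2) used in the proofs.
\end{proof}

Without some such condition, a bounded range is not enough. Let $g\ge0$ be continuous, nonconstant and zero outside $[-1,1]$, and put $h=e^{-g}$. Let $V$, $\xi$ and $e^\epsilon$ be independent and uniform on $[-4,4]$, $[-1,1]$ and $(0,1)$. Suppose that $|\mu|\le1$ and $t_0<1$. Then
\[
P(T\le t\mid\mu=z,R=r)=t\,\E\{h(z+r-\xi)\mid R=r\}=t\,(K*h)(z+r),\qquad t\le t_0 .
\]
For $|r|\le3$, the last equality holds because $\xi$ is still uniform given $R=r$. For $|r|>3$, it holds because $h(z+r-\xi)=1$ for all $|\xi|\le1$. The error-free AFT model with $\bar V=R$ and $\bar g=-\log(K*h)$ is therefore equivalent to the true one. The two RMST curves are $t_0-t_0^2h/2$ and $t_0-t_0^2(K*h)/2$, and they differ at any minimizer of $h$.

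\section{Discussion}\label{sec:disc}

The RMST analysis proposed by \citet{zhuang2025} cannot be carried out at fixed doses in their linear model, because that model cannot distinguish measurement error from confounding. Under the conditions of Theorem~\ref{thm:aft}, any nonperiodic departure from linearity restores identification, however heavy the censoring. Under those of Theorem~\ref{thm:rate}, confounding, censoring and ignorance of the error distribution leave the worst-case rate unchanged.

The results have limitations. First, they rely on an additive first stage, classical error and independent censoring. The class $\mathcal G$ excludes curves such as a quadratic on the whole line, and we do not know whether (A3) can be removed.

Second, the rate is proved only under (C1)--(C3). It does not cover all models in Theorem~\ref{thm:aft}, in particular those with a lognormal baseline. The bound is not uniform as the onset effect $h$ approaches a constant, and faster rates may be possible for particular error distributions.

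Finally, the estimator serves to establish the rate. It uses $s$ and $B$ and requires an infinite-dimensional minimization, and we report no simulation or data analysis. Practical algorithms and confidence intervals remain to be developed.

\section*{Appendices}
\appendix

\section{Proofs of Lemma \ref{lem:Q} and Proposition \ref{prop:linear}}\label{app:A}

\begin{proof}[Proof of Lemma~\ref{lem:Q}]
Equivalent models share $\mu$ and $R$. Given $\mu=z$, the pair $(R,\log T)$ is distributed as $(V+\xi,Y(z+V))$, and this distribution is weakly continuous in $z$. Its restriction to the open set $\R\times(-\infty,\tau)$ is the same in both models for almost every value of $\mu$. By (A2), it is the same for every $z$.

Let $\varphi$ and $\psi$ be nonnegative and continuous, with compact supports in $\R$ and $(-\infty,\tau)$. Tonelli's theorem and the substitution $x=z+R$ give
\begin{equation}\label{eq:flat}
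\int\E\big[\varphi(z+R)e^{uR}\psi\{Y(z+V)\}\big]dz=\int\varphi(x)\,\E\big[e^{uR}\psi\{Y(x-\xi)\}\big]dx .
\end{equation}
The left side is common to the two models. The expectation on the right is $\int\psi\,dQ_{u,x}$, which is continuous in $x$ by (A3). This proves the first claim.

Suppose $K=\bar K$. For real $\omega$,
\[
\E[e^{i\omega R}\psi\{Y(z+V)\}]=M(i\omega)\,\E[e^{i\omega V}\psi\{Y(z+V)\}].
\]
The zeros of $M$ are isolated and the last factor is continuous in $\omega$, so that factor is common to both models. Hence so is the distribution of $(V,Y(z+V))$ on $\R\times(-\infty,\tau)$. Apply \eqref{eq:flat} with $R$ replaced by $V$, $\xi$ by $0$, and $u=0$. It follows that the distribution of $Y(w)$ on $(-\infty,\tau)$ is common to both models for every $w$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
(a) Absorb the intercept into $\epsilon$, so that $g(w)=\beta w$. Substitution \eqref{eq:absorb} gives a linear AFT model with $\bar\epsilon=\epsilon-\beta\xi$. Comparing characteristic functions near zero shows that $\bar\epsilon$ and $\epsilon$ have different distributions. Since
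\[
\theta(w)=e^{\beta w}\int_0^{t_0e^{-\beta w}}P(e^\epsilon>t)\,dt,
\]
the curve $\theta$ determines the distribution of $\epsilon$. Thus $\bar\theta\ne\theta$. Both curves tend to $t_0$ as $\beta w\to\infty$, so their difference is not constant.

(b) Let $L$ be a period, and choose $q\in(0,1)$ with $g(\cdot+qL)\ne g$. Let $\xi$ equal $-qL$ with probability $1-q$ and $(1-q)L$ with probability $q$. Then $\E\xi=0$, and \eqref{eq:absorb} gives an AFT model with $\bar g=g(\cdot+qL)$ and the same $\epsilon$. As $\epsilon$ is unbounded below, $\theta(w)$ is strictly increasing in $g(w)$. Hence $\bar\theta\ne\theta$.
\end{proof}

\section{Proofs of Lemmas \ref{lem:half} and \ref{lem:kot}}\label{app:B}

We use two classical results. By Landau's theorem, the one-sided Laplace transform of a positive measure has a singularity at its abscissa of convergence, if this is finite \citep[Chapter II, Theorem 5b]{widder1941}. By Lindel\"of's theorem, an entire quotient of two entire functions of exponential type is of exponential type \citep{levin1996}.

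\begin{proof}[Proof of Lemma~\ref{lem:half}]
Assume $\nu\ne0$, and let $F^-$ be the restriction of $F$ to $(-\infty,0]$. The support of $F^-*\nu$ is bounded above. It is also bounded below, because both $F*\nu$ and $(F-F^-)*\nu$ vanish on a left half-line. Thus $\mathcal L(F^-*\nu)$ and $\mathcal L\nu$ are entire functions of exponential type. On $\operatorname{Re}\kappa<\kappa_0$,
\[
\mathcal LF^-=\mathcal L(F^-*\nu)/\mathcal L\nu ,
\]
so $\mathcal LF^-$ extends meromorphically to the plane.

If $\kappa_0<\infty$, Landau's theorem shows that $\kappa_0$ is a pole, and hence $\mathcal L\nu(\kappa_0)=0$. There is no pole at $0$, since $\mathcal LF^-$ is bounded on $(-\infty,0]$. Therefore $\kappa_0>0$.

If $\kappa_0=\infty$, then $\mathcal LF^-$ is entire and so of exponential type. But $\mathcal LF^-(\kappa)\ge e^{a\kappa}F((-\infty,-a])$ for all $a,\kappa>0$, and the last factor is positive for every $a$. This is a contradiction.
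\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:kot}]
For bounded continuous $f$,
\begin{equation}\label{eq:inj}
K_u*f\equiv0\text{ for all real }u\quad\Longrightarrow\quad f\equiv0 .
\end{equation}
Indeed, uniqueness of Laplace transforms shows that $f(x-\cdot)$ vanishes on the support of $K$ for every $x$.

Put $\ell=M'/M-\bar M'/\bar M$. This meromorphic function vanishes at $0$, because both means are zero. It is not identically zero, because $K\ne\bar K$. Being nonconstant, it has a discrete group of periods. Choose $L>0$ so that every real $\omega$ for which $2i\omega$ is a period of $\ell$ lies in $(2\pi/L)\mathbb Z$.

We may assume $f\not\equiv0$. By \eqref{eq:inj}, there is an $x'$ for which the entire function $\bar J(u)=(\bar K_u*\bar f)(x')$ is not identically zero. Put $J(u)=(K_u*f)(x')$. Then \eqref{eq:cross} reads
\[
\bar J(u)\,K_u*f=J(u)\,\bar K_u*\bar f ,
\]
and $J\not\equiv0$ by \eqref{eq:inj} and continuity in $u$. Convolve this identity with $J(u')\bar K_{u'}$. The right side becomes symmetric in $(u,u')$, so
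\[
\{\bar J(u)J(u')\,K_u*\bar K_{u'}-\bar J(u')J(u)\,K_{u'}*\bar K_u\}*f=0 .
\]
Let $\Sigma$ be the support of the distributional Fourier transform of $f$. The measure in braces has all moments, so its Fourier transform is smooth and must vanish on $\Sigma$. The transform of $K_u$ at $\omega$ is $M(u-i\omega)$. Hence, for $\omega\in\Sigma$, the nonzero meromorphic function
\[
u\longmapsto\frac{\bar J(u)M(u-i\omega)}{J(u)\bar M(u-i\omega)}
\]
is constant. Taking logarithmic derivatives shows that $\ell(u-i\omega)$ is the same function of $u$ for all $\omega\in\Sigma$. As $f$ is real, $\Sigma=-\Sigma$. Thus $2i\omega$ is a period of $\ell$, and $\Sigma\subset(2\pi/L)\mathbb Z$.

Near each point of this lattice, the transform of $f$ is a multiple of a point mass, since a derivative of a point mass would contradict the boundedness of $f$. The transform is therefore annihilated by $e^{iL\omega}-1$, which means that $f$ has period $L$.
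\end{proof}

\section{Proofs of Theorems \ref{thm:aft} and \ref{thm:onset}}\label{app:C}

\begin{proof}[Proof of Theorem~\ref{thm:aft}]
Take an equivalent AFT model with $\bar g\in\mathcal G$. It inherits (A2) and (A3). Write $[y]$ for the unit mass at $y$, and put $F_u(A)=\E\{e^{uV}\I(\epsilon\in A)\}$. By (A1),
\[
Q_{u,x}=F_u*\E\{e^{u\xi}[g(x-\xi)]\}.
\]

\emph{Step 1: removing the affine tails.} Let $\mathcal B$ be the set of nonzero slopes of the affine tails of $g$ and $\bar g$. It has at most four elements. For a family of measures $(\nu_x)_{x\in\R}$, define
\[
(\nabla_b\nu)_x=\nu_{x+1}-[b]*\nu_x,\qquad \nabla=\prod_{b\in\mathcal B}\nabla_b .
\]
The factors commute, and an empty product is the identity. Let $(\Delta_w)$ be the result of applying $\nabla$ to the family $([g(w)])$. Each $\Delta_w$ has total variation at most 16. Far out in a tail of slope $b\ne0$, the factor $\nabla_b$ makes $\Delta_w=0$. For the remaining $w$, the values $g(w),\dots,g(w+4)$ are bounded. Thus all $\Delta_w$, and likewise all $\bar\Delta_w$, are supported in one compact interval.

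Put $H_{u,x}=\E(e^{u\xi}\Delta_{x-\xi})$, which is supported in that interval. Applying $\nabla$ to the identity in Lemma~\ref{lem:Q} gives
\begin{equation}\label{eq:FH}
F_u*H_{u,x}=\bar F_u*\bar H_{u,x}\quad\text{on a left half-line.}
\end{equation}
Convolve with the compactly supported measure $\bar H_{u,x'}$, exchange $x$ and $x'$, and subtract. This eliminates $\bar F_u$:
\begin{equation}\label{eq:ann}
F_u*(H_{u,x}*\bar H_{u,x'}-H_{u,x'}*\bar H_{u,x})=0\quad\text{on a left half-line.}
\end{equation}

\emph{Step 2: removing the confounder.} Each $F_u$ is positive and has the same support as $\epsilon$. For real $u,u'$, $\kappa\ge0$ and $0<q<1$, H\"older's inequality gives
\[
\E e^{uV-q\kappa\epsilon}\le\big(\E e^{u'V-\kappa\epsilon}\big)^q\big(\E e^{(u-qu')V/(1-q)}\big)^{1-q}.
\]
The last factor is finite by (A3). Letting $q\uparrow1$ shows that the abscissa $\kappa_0$ of $F_u$ does not depend on $u$. Set $\kappa=\kappa_0$ if $0<\kappa_0<\infty$, and $\kappa=1$ otherwise.

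Let $S$ be the shift $(S\varphi)(w)=\varphi(w+1)$, and put $\Pi=\prod_{b\in\mathcal B}(S-e^{-\kappa b})$. Define
\[
f(w)=\mathcal L\Delta_w(\kappa)=(\Pi e^{-\kappa g})(w),\qquad \bar f=\Pi e^{-\kappa\bar g}.
\]
These functions are real, bounded and continuous, and $\mathcal LH_{u,x}(\kappa)=(K_u*f)(x)$. Lemma~\ref{lem:half}, applied to \eqref{eq:ann}, now gives \eqref{eq:cross}.

\emph{Step 3: nondegeneracy.} We use two facts, which hold for $\bar g$ and $\bar f$ as well.
\begin{itemize}
\item Suppose $g(w)=a+bw$ on a tail, with $b\ne0$. Then $f$ vanishes on a half-line, so it can be periodic only if $f\equiv0$. In that case $e^{-\kappa g(w)}-e^{-\kappa(a+bw)}$ vanishes on a half-line and solves the recurrence $\Pi\varphi=0$. The recurrence can be run in both directions, so $g$ is affine.
\item Otherwise $g$ is bounded. Each factor of $\Pi$ is injective on bounded functions, because $e^{-\kappa b}$ is positive and different from 1. Hence $f\not\equiv0$, and every period of $f$ is a period of $g$.
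\end{itemize}
Since $g$ is neither affine nor periodic, $f$ is not periodic. In particular $f\not\equiv0$.

If $\bar f\equiv0$, the two facts show that $\bar g$ is affine with slope in $\mathcal B$. Then $\bar H_{u,x}=0$, and \eqref{eq:FH} with Lemma~\ref{lem:half} gives $K_u*f\equiv0$ for all $u$. This contradicts \eqref{eq:inj}. So $\bar f\not\equiv0$.

\emph{Step 4: conclusion.} Lemma~\ref{lem:kot} forces $K=\bar K$, which is (i). Lemma~\ref{lem:Q} gives (iii). Fix $w$ and $w'$. For small $q>0$, the $q$-quantiles of $Y(w)$ and $Y(w')$ lie below $\tau$, so they are common to both models. Their difference equals both $g(w)-g(w')$ and $\bar g(w)-\bar g(w')$. This proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:onset}]
Put $A_j(u)=\E\{e^{uV}a_j(V)\}$, so that $A_1(u)>0$. By (A3), (A4) and dominated convergence,
\[
\frac{Q_{u,x}((-\infty,\log t])}{\Lambda(t)}\longrightarrow A_0(u)M(u)+A_1(u)(K_u*h)(x)\in(0,\infty)\qquad\text{as }t\downarrow0.
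\]
The same holds for an equivalent model. By Lemma~\ref{lem:Q}, $\bar\Lambda(t)/\Lambda(t)$ tends to some $r\in(0,\infty)$, and the two limits differ by the factor $r$.

Suppose $K\ne\bar K$, and take $L$ from Lemma~\ref{lem:kot}. Put $f=h(\cdot+L)-h$ and $\bar f=\bar h(\cdot+L)-\bar h$. Differencing in $x$ gives
\[
A_1(u)\,K_u*f=r\bar A_1(u)\,\bar K_u*\bar f ,
\]
which implies \eqref{eq:cross}. Since $h$ is not periodic, $f\not\equiv0$, and then $\bar f\not\equiv0$ by \eqref{eq:inj}. Lemma~\ref{lem:kot} shows that $f$ has period $L$. Thus $h(w+jL)=h(w)+jf(w)$ for every integer $j$, contradicting the boundedness of $h$. Hence $K=\bar K$, and Lemma~\ref{lem:Q} completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:rate}}\label{app:D}

The positive constants $C$ and $c$ may change from line to line. They depend only on $s$, $B$, $t_0$, the dimension of $\bZ$ and, in part (b), on $k$. By (C1) and Jensen's inequality, $M(u)$ and $\E e^{uV}$ lie in $[1,e^{Cu^2}]$ for real $u$. Define
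\[
D(m,\bar m)=\sup_{0\le t\le t_0}\sup_{\varphi\in\mathrm{BL}}|P_t^m\varphi-P_t^{\bar m}\varphi| .
\]
Continuity in $t$ makes $\mathcal M$ separable for $D$, so $\hat m$ can be chosen measurably from a countable dense subset.

\paragraph{Step 1: sampling error.} All bounds in this step are uniform over $\mathcal P$. The inequality of \citet{blm1999} states that, for an absolute constant $C_0$,
\[
P\Big\{\sqrt n\sup_tP(T>t)\,|\hat G(t)-G(t)|>x\Big\}\le2.5\,e^{-2x^2+C_0x}.
\]
As $P(\tilde T>t_0)\ge1/B$, replacing $\hat G$ by $G$ changes $\hat P_t\varphi$ by $O_p(n^{-1/2})$. The vector $(\hat\mu_i-\mu_i)$ is a projection of $(R_i)$ of bounded rank, so $\E\sum_i(\hat\mu_i-\mu_i)^2\le C$. Replacing $(\hat\mu_i,\hat R_i)$ by $(\mu_i,R_i)$ therefore also costs $O_p(n^{-1/2})$.

Partition $[-n^{1/8},n^{1/8}]^2$ into $O(n^{1/2})$ squares of side at most $n^{-1/8}$. The pair $(\mu,R)$ falls outside with probability $O(n^{-1/8})$, and $\varphi$ varies by $O(n^{-1/8})$ on each square. For a square $A$, the Dvoretzky--Kiefer--Wolfowitz inequality, applied conditionally on the count in $A$, gives
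\[
\E\sup_t|(P_n-P)\{(\mu,R)\in A,\ \tilde T>t\}|\le C\sqrt{P\{(\mu,R)\in A\}/n},
\]
where $P_n$ is the empirical measure. By Cauchy--Schwarz these bounds sum to $O(n^{-1/4})$. Hence $\sup_{t,\varphi}|\hat P_t\varphi-P^m_t\varphi|=O_p(n^{-1/8})$ at the true model $m$. It follows that $D(m,\hat m)\le n^{-1/9}$ with probability tending to one.

It remains to compare two models $m,\bar m\in\mathcal M$ with $D(m,\bar m)\le d$, for small $d$.

\paragraph{Step 2: conditional transforms.} For $t\le t_0$ and real $u,z$, put
\[
N_t(u,z)=\E\{e^{uR}\I(T\le t)\mid\mu=z\}=M(u)\,\E\{e^{uV}p(t\mid z+V,V)\}.
\]
The product $\pi(z)N_t(u,z)$ is Lipschitz in $z$ with constant $Ce^{Cu^2}$. For $0<\eta<1$, take
\[
\varphi(z',r)=\eta^{-1}(1-|z'-z|/\eta)_+\min(e^{ur},\eta^{-1}).
\]
Its supremum and Lipschitz constant are at most $(1+|u|)\eta^{-3}$. Since $\E(e^{uR}-\eta^{-1})_+\le\eta\E e^{2uR}$,
\[
|\E\{\varphi(\mu,R)\I(T\le t)\}-\pi(z)N_t(u,z)|\le C\eta e^{Cu^2}.
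\]
Use $\I(T\le t)=\I(T>0)-\I(T>t)$ and $\eta=d^{1/4}$. This gives $|\pi N_t-\bar\pi\bar N_t|\le Cd^{1/4}e^{Cu^2}$. In the same way, $|\pi-\bar\pi|\le Cd^{1/4}$. The lower bound on $\pi$ now yields
\begin{equation}\label{eq:N}
|N_t(u,z)-\bar N_t(u,z)|\le Cd^{1/4}e^{C(u^2+z^2)}.
\end{equation}

\paragraph{Step 3: early failures.} Take $t=d^{1/(8B)}$, so that $\Lambda(t)$ and $\bar\Lambda(t)$ are at least $d^{1/8}$. Exchanging the models if necessary, assume $r=\bar\Lambda(t)/\Lambda(t)\le1$. Put $f=h(\cdot+1)-h$, which vanishes outside $[-B-1,B]$, and
\[
N^*(u,z)=M(u)\,\E\{e^{uV}a_1(V)f(z+V)\}.
\]
Divide \eqref{eq:N} by $\Lambda(t)$, apply (C3), and subtract the values at $z+1$ and $z$. The terms in $a_0$ and $\bar a_0$ cancel, leaving $|N^*-r\bar N^*|\le Cd^ce^{C(u^2+z^2)}$.

By Cauchy--Schwarz and (C1), both $|N^*|$ and $|\bar N^*|$ are at most $Ce^{Cu^2-cz^2}$. A geometric mean of the two bounds, with a small fixed weight on the first, gives
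\[
|N^*-r\bar N^*|\le Cd^ce^{Cu^2-cz^2}.
\]
For $\omega\in[0,1]$, replace $u$ by $u+\omega$, multiply by $e^{\omega z}$ and integrate over $z$. With $A_1(u)=\E\{e^{uV}a_1(V)\}$ and $\gamma(\omega)=\int e^{\omega w}f(w)\,dw$, we obtain
\begin{equation}\label{eq:pex}
|M(u+\omega)A_1(u)\gamma(\omega)-r\bar M(u+\omega)\bar A_1(u)\bar\gamma(\omega)|\le Cd^ce^{Cu^2}.
\end{equation}

\paragraph{Step 4: the error distribution.} The functions $f$ allowed by (C3) form a compact set in the uniform norm. This set excludes zero, since a periodic $h$ with a constant tail is constant. A nonzero $f$ has an entire transform $\gamma$ that cannot vanish on all of $[0,1]$. Compactness therefore gives $\max_{[0,1]}|\gamma|\ge c$. As $\gamma'$ is uniformly bounded on $[0,1]$, we have $|\gamma|\ge c_1$ on some interval $[\omega_0,\omega_0+c_1]\subset[0,1]$, with $c_1>0$ uniform over $\mathcal M$. Also $M\ge1$ and $A_1\ge1/B$.

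Let $\rho=c_0\sqrt{\log(1/d)}$. None of the constants $C,c$ in the bounds $Cd^ce^{C\rho^2}$ below depends on $c_0$. We fix $c_0$ so small that each of these finitely many bounds is a constant times a positive power of $d$.

Put $q=\log(M/\bar M)$. Divide \eqref{eq:pex} by the absolute value of its first product and take logarithms. For $|u|\le\rho+2$ and $\omega\in[\omega_0,\omega_0+c_1]$,
\[
\Big|q(u+\omega)-\log\frac{r\bar A_1(u)}{A_1(u)}-\log\frac{\bar\gamma(\omega)}{\gamma(\omega)}\Big|\le\eta,\qquad\text{where now }\eta=Cd^ce^{C\rho^2}.
\]
Evaluate this with first argument $u-\omega_0$ or $-\omega_0$, and second argument $\omega_0+x$ or $\omega_0$. Since $q(0)=0$, the alternating sum gives
\[
|q(u+x)-q(u)-q(x)|\le4\eta,\qquad |u|\le\rho+1,\quad 0\le x\le c_1 .
\]
Moreover $|q(x)|\le Cx^2$. Moving from $0$ to $u$ in steps of length at most $\sqrt\eta$ gives $|q(u)|\le C\rho\sqrt\eta$ for $|u|\le\rho$. As $M,\bar M\ge1$,
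\begin{equation}\label{eq:M}
|1/M(u)-1/\bar M(u)|\le|q(u)|\le Cd^ce^{C\rho^2},\qquad -\rho\le u\le\rho .
\end{equation}

\paragraph{Step 5: deconvolution.} Fix $t\le t_0$ and $|z|\le\rho$, and put
\[
\Psi(u)=\E\{e^{uV}p(t\mid z+V,V)\}-\E\{e^{u\bar V}\bar p(t\mid z+\bar V,\bar V)\}.
\]
This function is entire, with $|\Psi(u)|\le2e^{C|u|^2}$. On the real axis it equals $N_t/M-\bar N_t/\bar M$. By \eqref{eq:N} and \eqref{eq:M}, $|\Psi|\le Cd^ce^{C\rho^2}$ on $[-\rho,\rho]$.

The two-constants theorem bounds $\log|\Psi|$ at an interior point by the average of its boundary bounds under harmonic measure \citep[Section 4.3]{ransford1995}. Apply it in the upper and lower half-discs of radius $\rho$. Seen from $i\omega$ with $|\omega|\le\rho/2$, the diameter has harmonic measure $1-(4/\pi)\arctan(|\omega|/\rho)\ge1/3$. Therefore
\begin{equation}\label{eq:Psi}
|\Psi(i\omega)|\le Cd^ce^{C\rho^2},\qquad |\omega|\le\rho/2 .
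\end{equation}
For any integrable $k$,
\begin{equation}\label{eq:kern}
\int k(w)P\{T(w)\le t\}\,dw=\int\E\{k(z+V)\,p(t\mid z+V,V)\}\,dz .
\end{equation}

For (a), let $k_0$ be a real Schwartz function whose Fourier transform equals 1 near zero and vanishes outside $[-1/2,1/2]$. Take $k(w)=\rho k_0\{\rho(w-w_0)\}$ with $|w_0|\le B\le\rho/3$. By Fourier inversion and \eqref{eq:Psi}, the contributions of $|z|\le\rho$ to \eqref{eq:kern} differ between the models by at most $Cd^ce^{C\rho^2}$. In either model, the contribution of $|z|>\rho$ is at most
\[
\|k_0\|_1P(|V|>\rho/3)+\int_{|x|>\rho^2/3}|k_0(x)|\,dx\le C\rho^{-s}.
\]
Integrating over $t\le t_0$ gives $|\int k(\theta-\bar\theta)|\le C\rho^{-s}$. All moments of $k_0$ of positive order vanish, so Taylor's theorem gives $|\int k\theta-\theta(w_0)|\le C\rho^{-s}$, and likewise for $\bar\theta$. Hence $|\theta(w_0)-\bar\theta(w_0)|\le C\rho^{-s}$. Taking $d=n^{-1/9}$ proves (a).

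For (b), use the normal density $k$ in \eqref{eq:kern}. Since $|\Psi(i\omega)|\le2$, the frequencies $|\omega|>\rho/2$ contribute at most $Ce^{-c\rho^2}$. So does the region $|z|>\rho$. The rest is bounded by \eqref{eq:Psi}. The total is at most a constant times a positive power of $d$, which proves (b).

\paragraph{Step 6: lower bound.} We use a high-frequency perturbation, as in \citet{fan1993}. Let $\mu$, $V$ and $\xi$ be independent standard normal variables, with $\mu$ the first coordinate of $\bZ$. Let $h_0$ be smooth, compactly supported and nonzero, with $|h_0|\le1/2$. Let $I_1,\dots,I_4$ be the indicators of the four consecutive quarters of $(0,t_0)$, and put $\omega=\sqrt{8\log n}$. In two models, labelled $+$ and $-$, give $T(w)$ the density
\[
\frac1{2t_0}\Big[1+h_0(w)\{I_1(t)-I_2(t)\}\pm\tfrac12\omega^{-s}\cos(\omega w)\{I_3(t)-I_4(t)\}\Big],\qquad0<t<2t_0 .
\]
Generate $T(\cdot)$ by the quantile transform of one uniform variable independent of everything else, and let $T^c>2t_0$. There is then no confounding and no censoring. For large fixed $B$, both models belong to $\mathcal M$, with $\Lambda(t)=t/(2t_0)$, $a_0=0$, $a_1=1$ and $h=1+h_0$. Also $P(\tilde T>t_0)=1/2$.

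Direct integration gives $|\theta_+(0)-\theta_-(0)|=t_0\omega^{-s}/32$. Given $(\bZ,X)$, the exposure $W$ is normal with variance $1/2$, so
\[
|\E\{\cos(\omega W)\mid\bZ,X\}|\le e^{-\omega^2/4}=n^{-2}.
\]
The total variation distance between the two samples is therefore at most $1/n$. Any estimator must then err by at least $t_0\omega^{-s}/64$ with probability at least $(1-1/n)/2$ under one of the two models. This proves (c). \qed

\end{document}
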